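# An Exact Condition for Completeness and Cost in Planning with Primary Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fink and Yang stated that one replacing plan per operator and state guarantees the completeness of planning with primary effects, and that the costs of these plans determine the worst-case loss of optimality. We show that both claims are false, and we prove an exact condition in their place. For operator schemas with local state invariants, our condition needs to be checked only on a bounded number of objects. In sparse domains with a fixed search depth, it yields a linear-time selection algorithm with no probability of error. We also show that, unless P = NP, no efficiently generated list of test goals determines the loss of optimality in general. Finally, we give a learner whose sample complexity is optimal up to a constant factor at fixed confidence.

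## 1 Introduction

### 1.1 Primary Effects and Replacing Plans

A backward planner can narrow its search by marking some effects of each operator as *primary* and introducing the operator only for those effects. With too few marks, solvable problems may become unsolvable, or only expensive solutions may remain. We therefore need a test that tells whether a selection is safe.

Fink and Yang [1993] proposed such a test. A *replacing plan* for an operator α in a state $S$ is a primary-effect justified plan that achieves the side effects of α and preserves whatever α leaves unchanged. Its goal is thus $\alpha(S)\setminus Prim(\alpha)$. Their main theorem asserts that planning is complete exactly when replacing plans always exist. It also asserts that the greatest cost increase is the largest ratio of the cost of an optimal replacing plan to the cost of the replaced operator, or 1 if that is larger. The approach was developed further in [Fink and Yang, 1997] and [Fink, 2002]. Our comparisons refer to the 1993 statements, of which we know no published correction.

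Replacement has also been used to remove whole operators from a domain [Haslum and Jonsson, 2000], [Chrpa *et al.*, 2015] and to validate added operators [Pham and Torralba, 2023]. Behnke and Steinmetz [2024] determined the complexity of the latter problem. In these settings, an available operator may be used for any goal. With primary effects its availability depends on the goal, and this is the source of the difficulty studied here.

### 1.2 Summary of the Results

We first show that a selection may pass the replacing-plan test with ratio 1 and yet be incomplete, or have an arbitrarily large finite cost increase. We then prove the following.

1. Completeness and the greatest cost increase are determined exactly by a family of one-step problems, whose goals we call *critical* (Theorem 1).
2. For operator schemas with local state invariants, the worst case over all numbers of objects occurs in an instance of bounded size. One finite computation therefore certifies infinitely many domains (Theorem 2).
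3. In domains of bounded degree, with bounded operator size and search depth, a minimal safe selection can be found deterministically in linear time. If the domain has polynomial growth, the selection can be made within a factor $1+\eta$ of the smallest (Theorem 3).
4. In arbitrary domains, a learner that marks $s$ effects reaches error $\epsilon$ with confidence $1-\delta$ after $O((s+\log(1/\delta))/\epsilon)$ examples, whatever the plan lengths. The order $s/\epsilon$ is optimal (Theorem 4).
5. With unit costs and explicitly listed states, checking a cost increase of at most $C$ takes polynomial time for $C<2$ and is coNP-complete for every fixed $C\ge 2$ (Theorem 5). Unless P = NP, the original test thus cannot be repaired by efficiently choosing a better goal, or even polynomially many goals.

## 2 A Motivating Example

### 2.1 A Household Domain

Our domain has four variables: *power*, *warm*, *fed*, and *lit*. Let $B=\{\neg warm,\neg fed,\neg lit\}$. The operators are as follows.

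| operator | preconditions | effects | primary effects | cost |
|---|---|---|---|---|
| switch-on | $B$, power | warm, fed, lit | warm, fed, lit | 1 |
| fireplace | $B$ | warm, fed, lit | warm | 2 |
| stove | $B$ | warm, fed, lit | fed | 2 |

Every operator falsifies $B$, so an executable plan has at most one step.

### 2.2 The Problem with Replacing Plans

The side effects of *fireplace* are *fed* and *lit*. The plan (*stove*) achieves both, and its primary effect *fed* justifies it. It is therefore a replacing plan. In the same way, (*fireplace*) replaces *stove*. The operator *switch-on* has no side effects and is replaced by the empty plan. The theorem of Fink and Yang thus predicts completeness with cost increase 1.

Now start from $S_0=B\cup\{\neg power\}$ with the goal $\{lit\}$. Both *fireplace* and *stove* solve this problem, but neither has a primary effect in the goal, and nothing else is applicable. **The selection is incomplete.**

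Next add an operator *lantern* with preconditions $B$, a single effect *lit*, which is primary, and cost $2M$, where $M\ge1$. The selection becomes complete, since *lantern* handles the unsatisfied goals that contain neither *warm* nor *fed*. The predicted cost increase is still 1. However, the problem $(S_0,\{lit\})$ has optimal cost 2, and its only justified solution costs $2M$. **The cost formula is wrong by an arbitrary factor.**

These examples do not depend on a delicate reading of the definitions. The two operators that replace each other touch the same variables, and each is justified by a side effect of the other that was false beforehand.

Nor is circular replacement the only problem. For $1\le i\le k$, let $\alpha_i$ have no preconditions, effects $p_i,\dots,p_k$, primary effect $p_i$, and cost $2^i$. Then $(\alpha_{i+1})$ replaces $\alpha_i$, so the predicted increase is at most 2. Yet the increase for the goal $\{p_k\}$, from the state in which all variables are false, is $2^{k-1}$.

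The first example also defeats the learner of Fink and Yang. If the user marks *warm* for *fireplace* and *fed* for *stove*, their initialization produces exactly our table. Every example that their learner generates then has a replacing plan, so nothing is added. For any distribution that gives $(S_0,\{lit\})$ positive probability, the failure probability does not tend to zero, contrary to their Theorem 2.

The gap in the original proof is that a replacing plan is justified for the whole goal $\alpha(S)\setminus Prim(\alpha)$, but is inserted where only part of that goal may be needed. Shrinking a goal preserves correctness and may destroy justification.

## 3 Characterizing Primary Effects

### 3.1 Justified Plans

A domain has a finite set $V$ of Boolean variables and a finite set $O$ of operators. A *goal* is a consistent set of literals, and a *state* contains exactly one literal for each variable. An operator α has consistent sets of literals $Pre(\alpha)$ and $\mathit{Eff}(\alpha)$, and a cost $c(\alpha)>0$. It is applicable in $S$ if $Pre(\alpha)\subseteq S$. The resulting state $\alpha(S)$ contains $\mathit{Eff}(\alpha)$ and agrees with $S$ on all other variables.

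We fix a set of *legal* states that is closed under the application of operators. It may be the set of all states. A *problem* $(S,G)$ consists of a legal state and a goal. A *solution* is a sequence of operators that is executable from $S$ and ends in a state containing $G$. Its cost is the sum of the costs of its operators. A *selection* $P$ assigns a set $Prim(\alpha)\subseteq \mathit{Eff}(\alpha)$ to each operator.

We express justification through goal regression [Waldinger, 1977]. For $\Pi=(\alpha_1,\dots,\alpha_m)$, put

$$G_m=G,\qquad G_{i-1}=(G_i\setminus \mathit{Eff}(\alpha_i))\cup Pre(\alpha_i),\qquad R(G,\Pi)=G_0 .$$

**Definition 1** *The plan $\Pi$ is* justified *for $G$ if $Prim(\alpha_i)\cap G_i\ne\emptyset$ for every $i$.*

A literal lies in $G_i$ exactly when it is a goal literal that no later step achieves, or a precondition of a later step with no achiever in between. By induction from the last step, our justified solutions are therefore precisely the primary-effect justified plans of Fink and Yang.

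Justification does not depend on the initial state. It is preserved when $G$ or $P$ is enlarged.

Let $d(S,G)$ be the least cost of a solution, and $d_P(S,G)$ the least cost of a justified solution. Each is $\infty$ if no such solution exists, and both are 0 if $G\subseteq S$.

**Definition 2** *A selection is* complete *if every solvable problem has a justified solution. Its* greatest cost increase *$\Gamma$ is the least $C\in[1,\infty]$ such that $d_P(S,G)\le C\,d(S,G)$ for all solvable problems with $G\not\subseteq S$.*

**Lemma 1** *Let $\Pi'$ be a justified solution of $(T,G)$, and let $H=R(G,\Pi')$. Then $H\subseteq T$. Moreover, if $\Pi$ is a justified solution of $(S,H)$, then the concatenation $\Pi\Pi'$ is a justified solution of $(S,G)$.*

**Proof** Let $\Pi'=(\alpha_1,\dots,\alpha_m)$ visit the states $T=T_0,\dots,T_m$. We have $G_m\subseteq T_m$. The state $T_{i-1}$ contains $Pre(\alpha_i)$ and every literal of $T_i$ that is not an effect of $\alpha_i$. By downward induction, $G_i\subseteq T_i$ for all $i$. In particular, $H\subseteq T$. Also, no effect of $\alpha_i$ contradicts $G_i$, because both sets lie in $T_i$.

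It follows that $\alpha_i$ is applicable in *any* state containing $G_{i-1}$, and leads to a state containing $G_i$. The plan $\Pi$ ends in a state containing $G_0$, so $\Pi\Pi'$ solves $(S,G)$, even if that state differs from $T$. The regressed goals of $\Pi\Pi'$ are those of $\Pi$ for $H$, followed by those of $\Pi'$ for $G$. Hence $\Pi\Pi'$ is justified. □

### 3.2 Exact Condition of Completeness and Cost

**Definition 3** *Let α be applicable in $S$. A goal $G$ is* critical *for α in $S$ if*

$$G\subseteq\alpha(S)\setminus Prim(\alpha)\quad\text{and}\quad G\not\subseteq S .$$

These are the unsatisfied goals that α achieves but may not be chosen for. An operator without side effects has no critical goals. The replacing-plan test examines only the largest critical goal.

**Theorem 1**

**[Completeness]** *A selection is complete if and only if $(S,G)$ has a justified solution whenever $S$ is legal and $G$ is critical for some operator in $S$.*

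**[Cost]** *For every selection,*

$$\Gamma=\max\Bigl\{1,\ \max_{S,\alpha,G}\frac{d_P(S,G)}{c(\alpha)}\Bigr\},$$

*where $S$ ranges over legal states, α over operators applicable in $S$, and $G$ over goals critical for α in $S$.*

We derive the theorem from a finer bound, which charges each step of a plan separately. Let $\rho(S,\alpha)$ be the maximum of $c(\alpha)$ and of the values $d_P(S,G)$ over the goals $G$ critical for α in $S$.

**Lemma 2** *If $(\alpha_1,\dots,\alpha_m)$ solves $(S_0,G)$ and visits the states $S_0,\dots,S_m$, then*

$$d_P(S_0,G)\le\sum_{i=1}^m\rho(S_{i-1},\alpha_i).$$

**Proof** We may assume that the sum is finite. We use induction on $m$, for all goals at once. For $m=0$, the empty plan suffices.

For $m>0$, let $T=S_{m-1}$, which is legal. The problem $(T,G)$ has a justified solution $\Pi'$ of cost at most $\rho(T,\alpha_m)$:

- If $G\subseteq T$, take the empty plan.
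- Otherwise, if $G$ meets $Prim(\alpha_m)$, take $(\alpha_m)$.
- In the remaining case $G$ is critical for $\alpha_m$ in $T$, and $\Pi'$ exists by the definition of ρ.

By Lemma 1, $H=R(G,\Pi')\subseteq T$. Thus $(\alpha_1,\dots,\alpha_{m-1})$ solves $(S_0,H)$. By induction, this problem has a justified solution $\Pi$ whose cost is at most the sum of the first $m-1$ terms. By Lemma 1 again, $\Pi\Pi'$ is the required plan. □

**Proof of Theorem 1** Let $C^*$ denote the right-hand side of the cost formula. If $G$ is critical for α in $S$, then $(\alpha)$ solves $(S,G)$, so $d(S,G)\le c(\alpha)$. This gives the necessity of the completeness condition, and also $\Gamma\ge C^*$.

Conversely, $\rho(S,\alpha)\le C^*c(\alpha)$ for all legal $S$ and applicable α. Applying Lemma 2 to an optimal solution gives $\Gamma\le C^*$. If all critical goals have justified solutions, then $C^*$ is a maximum of finitely many finite numbers, so the selection is complete. □

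The value proposed by Fink and Yang is therefore always a *lower* bound on Γ. Their upper bound does hold when the replacing plans use only operators without side effects. Such a plan solves every critical goal of the replaced operator, and Lemma 2 turns it into a justified solution of no greater cost.

**Example** In general, no critical goal can be skipped in advance. Take $n\ge2$ variables, all false in $S$ and all true in $T$. Let α have preconditions $S$, effects $T$, and no primary effects. All $2^n-1$ nonempty subsets of $T$ are critical for α. Choose any one of them, $G^*$, and add these operators, each with preconditions $S$:

- β, with effects $T$ and primary effects $T\setminus G^*$;
- $\gamma_l$ for each $l\in G^*$, with effects $T\setminus\{l\}$, all primary.

Executable plans have at most one step. A nonempty subset of $T$ other than $G^*$ either contains a literal outside $G^*$ or omits some $l\in G^*$. It then has the justified solution $(\beta)$ or $(\gamma_l)$, respectively. For $G^*$ itself, α and β are unjustified and no $\gamma_l$ is a solution. Hence $(S,G^*)$ is the only solvable problem in the domain that has no justified solution.

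### 3.3 Reduction to a Bounded Number of Objects

Although critical goals are numerous, they differ from the current state only in the effects of one operator. This often allows us to check them in a small part of the domain. We say that an operator *mentions* the variables in its preconditions and effects. We write $X|_W$ for the literals of $X$ whose variables lie in $W$.

**Lemma 3** *Let $G$ be critical for α in $S$, and let $W$ contain the variables mentioned by α. Then $G|_W$ is critical for α in $S|_W$. Every justified solution of $(S|_W,G|_W)$ whose operators mention only variables in $W$ is a justified solution of $(S,G)$.*

**Proof** The nonempty set $G\setminus S$ consists of effects of α, so it lies in $G|_W$. This proves the first claim. It also shows that the literals of $G$ outside $W$ hold in $S$. The given solution does not touch them, so it achieves $G$ from $S$. It remains justified because $G|_W\subseteq G$. □

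Now consider finitely many predicates and *operator schemas*. The preconditions and effects of a schema are literals over its parameters, and costs and primary effects are assigned to schemas. A finite set $U$ of objects gives a domain $D(U)$. Its variables are the atoms over $U$, and its operators are the consistent instances of the schemas. We assume that legality of states is invariant under the renaming of objects.

**Definition 4** *Legality is* $b$-local *if the following holds whenever α is applicable in a legal state $S$ of some $D(U)$. There is a set $U'\subseteq U$ of at most $b$ objects, containing the arguments of α, such that the restriction of $S$ to the atoms over $U'$ is legal in $D(U')$.*

Suppose that the schemas have at most $r\ge 1$ parameters. Legality is $r$-local if all states are legal. The same is true if legality is defined by universally quantified conditions over the predicates, such as mutual exclusion or symmetry, since these survive the deletion of objects.

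**Theorem 2** *If legality is $b$-local, then for every selection*

$$\sup_U\Gamma(D(U))=\max_{|U|\le b}\Gamma(D(U)).$$

*In particular, a selection is complete for all object sets if and only if it is complete for those of size at most $b$. In that case its cost increase is bounded independently of the number of objects.*

**Proof** Up to renaming, there are finitely many domains with $|U|\le b$, so the maximum exists. Call it $C$. The supremum is clearly at least $C$, and for the converse we may assume that $C$ is finite.

Let $G$ be critical for α in a legal state $S$ of $D(U)$. Choose $U'$ as in Definition 4, and let $W$ be the set of atoms over $U'$. In $D(U')$, the plan $(\alpha)$ solves the problem $(S|_W,G|_W)$. That problem therefore has a justified solution in $D(U')$ of cost at most $C\,c(\alpha)$. By Lemma 3, this plan is a justified solution of $(S,G)$. Theorem 1 now gives $\Gamma(D(U))\le C$. □

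For instance, take the robot domain of Fink and Yang with arbitrary doors, and call a state legal if the robot and the ball are each in exactly one room. Every operator names two rooms, one of which holds the robot. Adding the room of the ball shows that legality is 3-local. Buildings with at most three rooms thus determine the worst case over all buildings.

The restriction step is the small-model argument familiar from the class of Bernays and Schönfinkel [1928]. A similar restriction to the variables of one action appears in work on reversibility [Morak *et al.*, 2020]. Theorem 1 makes the argument apply to problems whose solutions involve arbitrarily many objects.

## 4 Automatically Selecting Primary Effects

We are given an acceptable cost increase $C\ge1$ and an initial selection $P_0$, possibly empty, which we must extend. We say that α *passes* if $d_P(S,G)\le C\,c(\alpha)$ for every legal $S$ and every goal $G$ critical for α in $S$. By Theorem 1, $\Gamma\le C$ if and only if all operators pass. An operator that passes still does so when the selection is enlarged.

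Let $c_{\max}$ and $c_{\min}$ be the largest and smallest operator costs. A plan of cost at most $C\,c(\alpha)$ has at most

$$K=\lfloor C\,c_{\max}/c_{\min}\rfloor$$

steps. As in the analysis of Fink and Yang, we treat this search depth as a constant.

### 4.1 Selection without Examples

Call two operators *adjacent* if they mention a common variable. Let $N(\alpha)$ be the set of operators within distance $K$ of α in this graph.

**Lemma 4** *Let $W$ be the set of variables mentioned by $N(\alpha)$. Then α passes if and only if, for every legal $S$ and every goal $G$ critical for α in $S|_W$, the problem $(S|_W,G)$ has a justified solution of cost at most $C\,c(\alpha)$ that uses only operators of $N(\alpha)$.*

**Proof** Sufficiency follows from Lemma 3. For necessity, suppose that α passes and take such $S$ and $G$. The goal $G$ is also critical in $S$, so $(S,G)$ has a justified solution $\Pi$ of cost at most $C\,c(\alpha)$.

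Consider the graph induced by α and the operators of $\Pi$, and let $Q$ be the connected component of α. It has at most $K+1$ vertices, so $Q\subseteq N(\alpha)$. Let $Y$ be the set of variables mentioned by $Q$.

Delete from $\Pi$ all operators outside $Q$. They mention no variable of $Y$. The deletion therefore changes neither the values of $Y$ nor the $Y$-literals of the regressed goals at the remaining steps. The shortened plan is thus executable, is justified for $G$, and achieves $G|_Y$. The other literals of $G$ hold in $S$, because α does not mention their variables, and the shortened plan leaves them untouched. □

**Theorem 3** *Fix $K$, $w$, and Δ. Consider domains in which all states are legal and every operator mentions at most $w$ variables and has at most Δ neighbors. Each of the following can be done deterministically in $O(|O|)$ steps, counting an arithmetic operation on costs as one step.*

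*(a) Decide whether a given selection has $\Gamma\le C$.*

*(b) Find an inclusion-minimal extension of $P_0$ with $\Gamma\le C$.*

*(c) Find an extension with $\Gamma\le C$ that adds at most $1+\eta$ times the minimum possible number of effects. Here $\eta>0$ is fixed, and we also assume that every ball of radius $j$ contains at most $q(j)$ operators, for a fixed polynomial $q$.*

**Proof** (a) We have $|N(\alpha)|\le(\Delta+1)^K$ and $|W|\le w(\Delta+1)^K$. The condition of Lemma 4 thus involves a bounded number of states, goals, and plans for each operator.

(b) Start with all effects primary, so that all operators pass. Visit each effect outside $P_0$ once, and unmark it if all operators still pass afterwards. By Lemma 4, only the operators within distance $K$ of its owner need rechecking. An effect that cannot be unmarked when visited cannot be unmarked from any smaller selection, so the result is minimal.

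(c) We use the ball-growing method that Nieberg and Hurink [2005] applied to dominating sets. For a set $A$ of operators, let $\mathrm{opt}(A)$ be the least number of effects whose addition to $P_0$ makes every member of $A$ pass. By Lemma 4, only effects of operators within distance $K$ of $A$ matter. Also, $\mathrm{opt}(A)\le w|A|$, since we may mark all effects of the members of $A$.

Let $F$ initially be the set of operators that fail under $P_0$. While $F$ is nonempty, pick $\alpha\in F$, and let $A_j$ consist of the members of $F$ within distance $2Kj$ of α. Find the least $j$ such that

$$\mathrm{opt}(A_{j+1})\le(1+\eta)\,\mathrm{opt}(A_j).$$

Mark an optimal set of effects for $A_{j+1}$, remove $A_{j+1}$ from $F$, and call $A_j$ the *core* of this round. When $F$ is empty, all operators pass.

Since $\mathrm{opt}(A_0)\ge1$, failure of the inequality for all $j<J$ implies $(1+\eta)^J\le w\,q(2KJ)$. Hence $j$ is bounded by a constant, and exhaustive search completes each round in constant time.

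Every later core lies outside the ball of radius $2K(j+1)$ around α. Distinct cores are therefore more than $2K$ apart, and their $K$-neighborhoods are disjoint. A minimum extension adds at least $\mathrm{opt}(A)$ effects within the neighborhood of each core $A$. We add at most $(1+\eta)\,\mathrm{opt}(A)$ in the corresponding round. Summing over the rounds completes the proof. □

The same proof applies to other sets of legal states, provided that their restrictions to the sets $W$ of Lemma 4 are supplied.

### 4.2 Learning from Examples

In a general domain we can avoid enumerating critical goals by checking only those that arise in examples. An *example* $(S_0,G,\Pi)$ is a problem together with a solution. The learner in Table 1 follows the proof of Lemma 2. It keeps the backward replacement idea of Fink and Yang, but asks each replacement to be justified for the goal that is actually needed at that point.

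```
Repair(S_0, G, (α_1,...,α_m))
1a. compute the states S_1,...,S_m;  H := G
2a. for i := m downto 1 do
3a.   if H ⊆ S_{i-1} then Π' := ()
4a.   else if H meets Prim(α_i) then Π' := (α_i)
5a.   else if (S_{i-1}, H) has a justified solution of cost
              at most C·c(α_i) then Π' := such a solution
6a.   else add a literal of H − S_{i-1} to Prim(α_i);  Π' := (α_i)
7a.   H := R(H, Π')

Learn(ε, δ)
1b. P := P_0;  N := 0;  A := 0
2b. while N < (2/ε)·(A + ln(1/δ)) do
3b.   draw an example and call Repair;  N := N + 1
4b.   if P has grown then A := A + 1
5b. return P
```

Table 1: Learning from regressed goals

By Lemma 1, $H\subseteq S_i$ at the start of iteration $i$. The literal chosen in line 6a is therefore an effect of $\alpha_i$, and the test in line 4a ensures that it was not yet primary. If line 6a is never reached, Lemma 1 joins the plans $\Pi'$ into a justified solution of $(S_0,G)$ of cost at most $C\,c(\Pi)$.

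With exhaustive search in line 5a, an example of length $m$ takes $O(mK|V|(|O|+1)^K)$ time.

**Example** In the domain of Section 2.1, take the example $(S_0,\{lit\},(\textit{fireplace}))$. The search in line 5a fails, and the learner makes *lit* a primary effect of *fireplace*. This restores completeness.

## 5 Sample and Time Complexities

We first bound the number of examples. Suppose that they are drawn independently from an arbitrary fixed distribution, and define

$$\mathrm{err}(P)=\Pr\bigl[d_P(S_0,G)>C\,c(\Pi)\bigr].$$

When the example plans are optimal, this is the probability that a problem either loses all its solutions or suffers a cost increase above $C$.

The upper bound below is a conversion from mistakes to samples in the spirit of Littlestone [1989]. The lower bound uses the rare-example construction of Ehrenfeucht *et al.* [1989]. It has to limit the size of the selection, since marking every effect always gives zero error.

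**Theorem 4**

*(a) Let $0<\epsilon,\delta<1$. The learner stops after at most $\lceil(2/\epsilon)(s+\ln(1/\delta))\rceil$ examples, where $s$ is the number of effects it adds. With probability at least $1-\delta$, its output has error at most ε.*

*(b) For every integer $s\ge1$ and every $0<\epsilon\le1/8$, there are a domain and a family of distributions, each admitting a zero-error selection of $s$ effects, with the following property. Any learner that draws at most $s/(64\epsilon)$ examples and marks at most $2s$ effects has, on one of these distributions, error above ε with probability at least $1/6$.*

**Proof** (a) The count follows from the stopping rule and $A\le s$. Since $s$ is at most the total number of effects, the stopping time τ is bounded.

Let $P_N$ and $A_N$ be the values after $N$ examples. Put $Z_N=\exp(\epsilon N/2-A_N)$ if $\mathrm{err}(P_N)>\epsilon$, and $Z_N=0$ otherwise. The error never increases, so once $Z_N$ is zero it stays zero.

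Suppose that $\mathrm{err}(P_N)>\epsilon$. By Section 4.2, every example on which $P_N$ errs reaches line 6a, so $A$ increases with conditional probability greater than ε. Hence

$$\mathbb E[Z_{N+1}\mid\text{first }N\text{ examples}]\le Z_N\,e^{\epsilon/2}\bigl(1-\epsilon(1-e^{-1})\bigr)\le Z_N .$$

By optional stopping, $\mathbb E Z_\tau\le Z_0\le 1$. If the output has error above ε, the stopping rule gives $Z_\tau\ge1/\delta$. By Markov's inequality, this has probability at most δ.

(b) Take variables $g_1,\dots,g_{4s}$ and unit-cost operators $\alpha_i$ with no preconditions and the single effect $g_i$. Let $P_0$ be empty, and let all variables be initially false. Choose a uniformly random set $I$ of $s$ indices. With probability $8\epsilon$, an example has goal $\{g_i\}$ and plan $(\alpha_i)$ for a uniform $i\in I$. Otherwise its goal and plan are empty.

Let $J$ be the set of indices seen by the learner, so that $\mathbb E|J|\le s/8$. Given the examples and the learner's random choices, $I\setminus J$ is a uniform subset of size $s-|J|$ of the unseen indices. There are at least $3s$ unseen indices, so at least a third of them are unmarked.

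The unmarked fraction $Y$ of $I$ therefore satisfies $\mathbb EY\ge\frac78\cdot\frac13=\frac7{24}$. Since $Y\le1$, we get $\Pr[Y>\frac18]\ge\frac7{24}-\frac18=\frac16$. The error equals $8\epsilon Y$, so the claim holds for some fixed $I$. □

We now turn to exact verification. With unit costs, fixed $C$, and an explicit list of legal states, the replacing-plan test runs in polynomial time. The next theorem shows that the correct condition is harder, and that the choice of the goal alone is responsible.

**Theorem 5** *Fix $C\ge1$. Given a unit-cost domain, a list of its legal states, and a selection, the problem of deciding whether $\Gamma\le C$ is solvable in polynomial time if $C<2$, and is coNP-complete if $C\ge2$.*

**Proof** *The case $C<2$.* Fix a legal $S$ and an applicable α. Call a critical goal *bad* if it has no justified one-step solution. By Theorem 1, it suffices to detect bad goals. We use a form of Horn propagation.

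Start with $G=\alpha(S)\setminus Prim(\alpha)$. While some β applicable in $S$ satisfies $G\subseteq\beta(S)$ and $G\cap Prim(\beta)\ne\emptyset$, replace $G$ by $G\setminus Prim(\beta)$. There are at most $|V|$ rounds.

Every bad goal $H$ stays inside $G$. Indeed, if $H\subseteq G\subseteq\beta(S)$, then $H$ avoids $Prim(\beta)$, since otherwise $(\beta)$ would be a justified solution. Thus, if the final $G$ is contained in $S$, there is no bad goal. Otherwise the final $G$ is critical, and the termination condition shows that it is bad.

*The case $C\ge2$.* Let $k=\lfloor C\rfloor$. By Theorem 1, $\Gamma>C$ is witnessed by a critical triple $(S,\alpha,G)$, which we can check by trying all plans of length at most $k$. The problem is therefore in coNP.

For hardness, take a CNF formula φ with nonempty clauses. Let $L$ contain the two literals $z,\bar z$ for each of its variables. Our domain has a variable $x_u$ for each $u\in L$, and a variable $p_v$ for each *position* $v$ introduced below. For $X\subseteq L$, write $[v,X]$ for the state whose true variables are $p_v$ and the $x_u$ with $u\in X$.

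An *arc* from $[v,X]$ to $[v',X']$ is an operator with precondition $p_v$, whose effects are the literals of the second state that are not in the first. We use the following arcs:

- *direct*, from $[s,\emptyset]$ to $[t,L]$, with no primary effects.
- For each clause $E\subseteq L$, an arc from $[s,\emptyset]$ to $[t,L\setminus E]$, with all effects primary.
- For each variable $z$, an arc $a_z$ from $[s,\emptyset]$ to $[m_z,\{z\}]$ with primary effect $x_z$, and an arc $b_z$ from $[m_z,\{z\}]$ to $[t,L]$ with primary effect $x_{\bar z}$.
- For each $a_z$ and each $b_z$, a *bypass*: a path of $k$ arcs with the same endpoints and all effects primary. Its inner states have new positions and the same set $X$ as its source.

The legal states are the endpoints of the arcs, and there are polynomially many. Each position other than $t$ occurs in exactly one of them, and no arc leaves $t$. Each arc is thus applicable only in its source, and executable plans are paths.

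Arcs with all effects primary have no critical goals. A critical goal of $a_z$ or $b_z$ is achieved by the bypass, so by Lemma 2 it has a justified solution of cost at most $k$. Hence $\Gamma\le C$ if and only if *direct* passes.

Suppose that φ is unsatisfiable. Let $G$ be critical for *direct*, and put $X=\{u:x_u\in G\}$. If $X$ misses a clause, the arc of that clause is a justified solution. Otherwise $X$ meets every clause, so it must contain some pair $z,\bar z$. Then $(a_z,b_z)$ is a justified solution. The literal $x_{\bar z}$ justifies $b_z$, while $x_z$, which is not an effect of $b_z$, justifies $a_z$. Thus *direct* passes.

Suppose instead that $X$ is the set of true literals of a satisfying assignment. The goal $G=\{p_t\}\cup\{x_u:u\in X\}$ is critical for *direct*. Since $X$ meets every clause, the only legal state containing $G$ is $[t,L]$. The only paths from $[s,\emptyset]$ to this state with at most $k$ arcs are (*direct*) and the pairs $(a_z,b_z)$. The former is never justified. A pair is justified only if $X$ contains both $z$ and $\bar z$, which it does not. Thus *direct* fails.

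We conclude that $\Gamma\le C$ if and only if φ is unsatisfiable. □

Suppose that a polynomial-time rule listed test goals for each state and operator, and that checking those goals alone decided whether $\Gamma\le2$. Each goal can be checked in polynomial time, so Theorem 5 would give P = NP.

## 6 Conclusions

One replacing plan per operator and state guarantees neither completeness nor any bound on the cost increase. Critical goals determine both exactly. The resulting condition reduces to a bounded number of objects for schemas with local invariants, and to bounded neighborhoods in sparse domains. In general it is hard to verify for every cost bound of at least 2, but with a fixed search depth it still supports efficient learning under any distribution of problems.

Our results concern total-order plans with unconditional effects. The constants in Theorem 3 grow rapidly with the search depth, and we have not evaluated the algorithms experimentally.

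## References

[Behnke and Steinmetz, 2024] Gregor Behnke and Marcel Steinmetz. On the computational complexity of Stackelberg planning and meta-operator verification: Technical report. arXiv:2403.17826, 2024.

[Bernays and Schönfinkel, 1928] Paul Bernays and Moses Schönfinkel. Zum Entscheidungsproblem der mathematischen Logik. *Mathematische Annalen*, 99, 1928.

[Chrpa *et al.*, 2015] Lukáš Chrpa, Thomas L. McCluskey, and Hugh Osborne. On the completeness of replacing primitive actions with macro-actions and its generalization to planning operators and macro-operators. *AI Communications*, 29(1), pages 163–183, 2015.

[Ehrenfeucht *et al.*, 1989] Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[Fink, 2002] Eugene Fink. *Changes of Problem Representation: Theory and Experiments*. Physica-Verlag, 2002.

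[Fink and Yang, 1993] Eugene Fink and Qiang Yang. Characterizing and automatically finding primary effects in planning. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1993.

[Fink and Yang, 1997] Eugene Fink and Qiang Yang. Automatically selecting and using primary effects in planning: Theory and experiments. *Artificial Intelligence*, 89, 1997.

[Haslum and Jonsson, 2000] Patrik Haslum and Peter Jonsson. Planning with reduced operator sets. In *Proceedings of the International Conference on AI Planning Systems*, 2000.

[Littlestone, 1989] Nick Littlestone. From on-line to batch learning. In *Proceedings of the Workshop on Computational Learning Theory*, 1989.

[Morak *et al.*, 2020] Michael Morak, Lukáš Chrpa, Wolfgang Faber, and Daniel Fišer. On the reversibility of actions in planning. In *Proceedings of the International Conference on Principles of Knowledge Representation and Reasoning*, 2020.

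[Nieberg and Hurink, 2005] Tim Nieberg and Johann Hurink. A PTAS for the minimum dominating set problem in unit disk graphs. In *Proceedings of the Workshop on Approximation and Online Algorithms*, 2005.

[Pham and Torralba, 2023] Florian Pham and Álvaro Torralba. Can I really do that? Verification of meta-operators via Stackelberg planning. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2023.

[Waldinger, 1977] Richard Waldinger. Achieving several goals simultaneously. In *Machine Intelligence 8*, 1977.
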